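# A Short Convergence Proof for the Fixed-Point Shrinkage Iteration in $\ell_1$-Regularized Minimization

Claude

*Autonomous unpublished manuscript*

### Abstract

We study the shrinkage iteration for

$$\min \|x\|_1+\mu f(x),$$

where $f$ is convex and is twice continuously differentiable on a ball that is centered at a solution and contains the starting point. For step sizes in the usual range, Hale, Yin and Zhang proved that the iterates converge and that certain zeros and signs settle after finitely many steps. They also proved a $q$-linear rate if a reduced Hessian is nonsingular, or if it has locally constant range and strict complementarity holds. We give a short, self-contained proof of these results with the same constants. One telescoping sum yields both convergence and the iteration counts. One argument about the direction from which the iterates approach their limit yields both rate theorems. Without the explicit constant, it gives $q$-linear convergence under the constant range condition alone, and it uses no error bound.

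**Keywords:** $\ell_1$ regularization, shrinkage, finite identification, $q$-linear convergence, Fejér monotonicity.

# 1 Introduction

Penalizing the $\ell_1$-norm is a standard way to obtain sparse solutions. It leads to the problem

$$\min_{x\in\mathbb R^n}\ \Phi(x):=\|x\|_1+\mu f(x), \tag{1}$$

where $\mu>0$ and $f:\mathbb R^n\to\mathbb R$ is convex and differentiable. In compressed sensing, $f$ is the squared residual of an underdetermined linear system. Its Hessian is then singular, and (1) may have many solutions.

## 1.1 The Shrinkage Iteration

Let $g:=\nabla f$, fix $\tau>0$, and put $\nu:=\tau/\mu$. Forward-backward splitting [6, 7] applied to (1) reads

$$x^{k+1}=s_\nu(h(x^k)),\qquad h(x):=x-\tau g(x),\qquad s_\nu(y)_i:=\operatorname{sgn}(y_i)\max\{|y_i|-\nu,0\}. \tag{2}$$

Hale, Yin and Zhang [9] analyzed (2) without strict convexity. Their Theorem 4.1 gives convergence and bounds the number of steps with a wrong zero or sign. Their Theorems 4.3 and 4.4 give $q$-linear rates in terms of a reduced Hessian. We prove all three.

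## 1.2 Approach and Main Results

Throughout, $f$ is $C^2$ on a ball that is centered at a solution and contains $x^0$, and $\tau<2/\Lambda$, where $\Lambda$ bounds the Hessian on that ball.

Theorem 3.1 treats global and finite convergence. Each step subtracts from $x^k$ a scaled gradient and the part removed by shrinkage. The deviations of both terms from their optimal values are square summable. This gives convergence, and also the counts, since each wrong zero or sign adds a fixed amount to the sum.

Theorem 3.2 treats the rate, assuming that the reduced Hessian has constant range near the limit. The rate can degenerate only if the iterates approach along a null direction of this matrix. Such a direction would lead from the limit into the solution set. The iterates would then move away from one of those solutions, which they never do.

## 1.3 Earlier Proofs

The proof of Theorem 4.1 in [9] rests on a six-part lemma about $s_\nu$ and on a study of the equality case in non-expansiveness. A shorter route can be assembled from later work. Convergence follows from the theory of averaged operators [1, 6]. Liang, Fadili and Peyré [11, Proposition 3.6] count steps using the remainder in firm non-expansiveness, under a nondegeneracy condition. Garrigos, Rosasco and Villa [8, Theorem 3.9] do so for supports without that condition. Signs are treated in [10], within the framework of [9]. Our Lemma 3.1 is the standard inequality behind these arguments, and the counting idea is that of [8, 11]. In this part, our only contribution is to read convergence and both counts from one sum.

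The main simplification concerns the rate, where earlier proofs follow two routes.

- One route linearizes after identification [5, 9, 11]. It needs injectivity or strict complementarity. In [9] these are two separate proofs, and the second requires an exact update formula and a study of the null space component of the iterates.
- The other route uses an error bound or quadratic growth [3, 4, 12, 13, 15]. It handles degenerate least squares problems through Hoffman's bound or related polyhedral results. Proposition 4.1 of [9] is quoted from this theory. The $q$-linear convergence of (2) for degenerate least squares problems is proved this way by Bello-Cruz, Li and Nghia [3], so that conclusion is not new.

We replace both routes by one argument. It uses the fact that a Fejér monotone sequence approaches its limit along directions normal to the solution set. Rockafellar [14, Theorem 2.3] found this in his study of linear convergence of the proximal point method. Bauschke, Krishan Lal and Wang [2, Theorem 3.1] proved it in general, and we reproduce the short computation. Our step is to test normality against the limiting direction itself, which makes an error bound unnecessary. We know of no earlier use of this step for (2).

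## 1.4 Notation and Organization

We write $\|\cdot\|$ for the Euclidean norm, $H$ for the Hessian of $f$, and $X^*$ for the solution set of (1). For an index set $E$, the symbols $x_E$ and $H_{EE}$ denote the corresponding subvector and principal submatrix. Numbered results of [9] refer to the technical report.

Section 2 records the optimality conditions. Section 3 states the results, and Section 4 proves the two theorems. We use only calculus, the spectral theorem and the subgradient optimality condition.

# 2 Optimality and the Shrinkage Operator

Let $P$ be the projection onto $[-\nu,\nu]^n$, so that $s_\nu=I-P$. Both $P$ and $s_\nu$ apply a nondecreasing, 1-Lipschitz function to each component. Inspecting one component also shows that

$$x=s_\nu(y)\iff y-x\in\nu\,\partial\|x\|_1. \tag{3}$$

Put $T:=s_\nu\circ h$ and $p:=P\circ h$. Then

$$x-T(x)=\tau g(x)+p(x). \tag{4}$$

By convexity, (3) and (4),

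$$z\in X^*\iff-\mu g(z)\in\partial\|z\|_1\iff T(z)=z\iff p(z)=-\tau g(z). \tag{5}$$

# 3 Convergence Analysis

**Assumption 1.** *There are $\hat x\in X^*$ and $\rho,\Lambda>0$ such that $f$ is $C^2$ on $\Omega:=\{x:\|x-\hat x\|\le\rho\}$ and $0\preceq H(x)\preceq\Lambda I$ there. Moreover, $x^0\in\Omega$ and $0<\tau<2/\Lambda$.*

This is the setting of [9], where $\Lambda$ is the largest eigenvalue of $H$ over $\Omega$. If that eigenvalue is zero, take $\Lambda=1/\tau$. We put $c:=2/(\tau\Lambda)-1>0$.

## 3.1 Global and Finite Convergence

**Lemma 3.1.** *Under Assumption 1, all $x,z\in\Omega$ satisfy*

$$\|T(x)-T(z)\|^2+\|p(x)-p(z)\|^2+c\tau^2\|g(x)-g(z)\|^2\le\|x-z\|^2. \tag{6}$$

*Proof.* Let $u:=\tau(g(x)-g(z))=\tau\bar H(x-z)$, where $\bar H$ is the mean of $H$ on the segment from $z$ to $x$. Since $\bar H^2\preceq\Lambda\bar H$, we have $\|u\|^2\le\tau\Lambda\langle u,x-z\rangle$. The vectors $T(x)-T(z)$ and $p(x)-p(z)$ add up to $x-z-u$. Their inner product is nonnegative because $s_\nu$ and $P$ are component-wise nondecreasing. Hence

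$$\|T(x)-T(z)\|^2+\|p(x)-p(z)\|^2\le\|x-z-u\|^2\le\|x-z\|^2-c\|u\|^2. \qquad\square$$

Taking $z=\hat x$ in (6) shows that the iterates stay in $\Omega$. Taking $x$ and $z$ to be solutions shows that $g$ has a constant value $g^*$ on $X^*\cap\Omega$. By (5), $p$ equals $p^*:=-\tau g^*$ there, and $\mu|g_i^*|\le1$ for all $i$.

**Definition 1.** *Let*

$$L:=\{i:\mu|g_i^*|<1\},\qquad E:=\{i:\mu|g_i^*|=1\},\qquad \omega:=\min_{i\in L}\,(\nu-\tau|g_i^*|)>0,$$

$$O:=\{x: x_L=0,\ \ g_i^*x_i\le0\ \text{ for all } i\in E\}.$$

Terms involving $\omega$ are omitted if $L$ is empty. The set $O$ consists exactly of the $x$ with $-\mu g^*\in\partial\|x\|_1$, so (5) gives

$$X^*\cap\Omega=\{x\in O\cap\Omega: g(x)=g^*\}. \tag{7}$$

**Theorem 3.1** (Global and finite convergence). *Under Assumption 1, the iterates (2) converge to some $x^*\in X^*\cap\Omega$. We have $x_L^*=0$, and $\operatorname{sgn}h_i(x^*)=-\mu g_i^*$ for $i\in E$. Let*

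$$N_L:=\#\{k\ge0: x_L^{k+1}\ne0\},\qquad N_E:=\#\{k\ge0:\operatorname{sgn}h_i(x^k)\ne-\mu g_i^*\text{ for some }i\in E\}.$$

*Then*

$$\omega^2N_L+\nu^2N_E\le\|x^0-x^*\|^2. \tag{8}$$

*In particular, $x^k\in O$ for all large $k$.*

The proof is in Section 4.1.

## 3.2 Linear Rate of Convergence

Let $x^*$ be the limit in Theorem 3.1, and put $e^k:=x^k-x^*$ and $B:=H_{EE}(x^*)$. If some $e^k$ vanishes, so do all later ones, and we say that the iteration *terminates*. Otherwise we define

$$q_1:=\limsup_{k\to\infty}\frac{\|e^{k+1}\|}{\|e^k\|}.$$

**Assumption 2.** *The range of $H_{EE}(x)$ is the same for all $x\in\Omega$ near $x^*$.*

This holds automatically if $B$ is nonsingular or $f$ is quadratic.

**Theorem 3.2** (Linear rate). *Let Assumptions 1 and 2 hold, and suppose that the iteration does not terminate.*

*i. We have $B\ne0$ and $q_1<1$.*

*ii. Let $\lambda$ be the smallest positive eigenvalue of $B$. If $B$ is nonsingular or $\operatorname{supp}(x^*)=E$, then*

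$$q_1\le\theta:=\max\{|1-\tau\lambda|,\,|1-\tau\Lambda|\}. \tag{9}$$

*If $\tau=2/(\Lambda+\lambda)$, then $\theta=(\gamma-1)/(\gamma+1)$, where $\gamma:=\Lambda/\lambda$.*

The proof is in Section 4.2. The objective values inherit a linear rate by the usual descent estimate.

**Corollary 3.1.** *Under Assumptions 1 and 2, let $\Delta_k:=\Phi(x^k)-\Phi(x^*)$. There is $r<1$ such that $\Delta_{k+1}\le r\Delta_k$ for all large $k$.*

*Proof.* Choose $q<1$ and take $k$ so large that $x^k\in O$ and $\|e^{k+1}\|\le q\|e^k\|$. Put $\delta:=x^{k+1}-x^k$, so that $\|\delta\|\ge(1-q)\|e^k\|$. By (3),

$$\nu(\|x^{k+1}\|_1-\|x^k\|_1)\le\langle-\delta-\tau g(x^k),\delta\rangle.$$

Together with $f(x^{k+1})\le f(x^k)+\langle g(x^k),\delta\rangle+\frac\Lambda2\|\delta\|^2$, this gives $\Delta_k-\Delta_{k+1}\ge c\frac{\mu\Lambda}2\|\delta\|^2$. On $O$ we have $\|x\|_1=-\mu\langle g^*,x\rangle$, so

$$\Delta_k=\mu\big(f(x^k)-f(x^*)-\langle g^*,e^k\rangle\big)\le\tfrac{\mu\Lambda}2\|e^k\|^2.$$

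Thus $r=1-c(1-q)^2$ works. $\square$

**Corollary 3.2** (Quadratic $f$). *Let $f$ be a convex quadratic that is bounded below, and let $\tau>0$ satisfy $\tau\lambda_{\max}(H)<2$. Then Assumptions 1 and 2 hold for every $x^0\in\mathbb R^n$, so all the results above apply.*

*Proof.* Since $\Phi$ is coercive, it has a minimizer. The Hessian is constant, so any ball around that minimizer containing $x^0$ serves as $\Omega$. $\square$

## 3.3 Discussion

**Correspondence with [9].** Inequality (8) contains the two separate bounds in Theorem 4.1 of [9]. The two cases of Theorem 3.2(ii) are Theorems 4.3 and 4.4 there. The assertion $B\ne0$ gives the finite termination statement of Theorem 4.4. Theorem 3.2(i) and Corollaries 3.1 and 3.2 also cover Proposition 4.1, Theorem 4.2 and Corollary 4.3 of [9].

**The starting point.** Like the proof in [9], $N_L$ counts the iterates produced by the method and excludes $x^0$. This is necessary. For $n=1$, $f(x)=x^2/2$ and $0<x^0<\nu$, we have $x_L^0\ne0$, although $\|x^0-x^*\|^2/\omega^2<1$.

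**The hypotheses.** Assumption 2 cannot simply be dropped. Take $f(x)=(x-1)^4/4-x$, $\mu=\tau=1$ and $x^0=3/2$. Then $x^*=1$ and $e^{k+1}=e^k-(e^k)^3$, so $q_1=1$.

Nor can the extra hypothesis in part (ii) be dropped. Take $f(x)=\frac12(x_1+x_2-1)^2$, $\mu=1$, $\tau=1/2$ and $x^0=(0,1)$. Then $x^k=(0,2^{-k})$ and $q_1=1/2$, whereas $\lambda=\Lambda=2$ gives $\theta=0$.

# 4 Proofs of the Theorems

## 4.1 Proof of Theorem 3.1

Let $z\in X^*\cap\Omega$ and apply (6) with $x=x^k$. We find that

$$\|x^k-z\|\ \text{ is nonincreasing in }k, \tag{10}$$

and, after summing over $k$, that

$$\sum_{k\ge0}\Big(\|p(x^k)-p^*\|^2+c\tau^2\|g(x^k)-g^*\|^2\Big)\le\|x^0-z\|^2. \tag{11}$$

By (4) and (11), $x^k-T(x^k)\to\tau g^*+p^*=0$. Since $\Omega$ is compact and $T$ is continuous there, the iterates have a limit point $x^*\in\Omega$ with $T(x^*)=x^*$. It is a solution by (5), and (10) with $z=x^*$ gives $x^k\to x^*$.

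By (7), $x_L^*=0$. As $P$ preserves signs, $\operatorname{sgn}h_i(x^*)=\operatorname{sgn}p_i^*=-\mu g_i^*$ for $i\in E$. For the counts, observe the following.

- If $i\in L$ and $x_i^{k+1}\ne0$, then $|p_i(x^k)|=\nu$, while $|p_i^*|\le\nu-\omega$. Hence $|p_i(x^k)-p_i^*|\ge\omega$.
- If $i\in E$ and $\operatorname{sgn}h_i(x^k)\ne-\mu g_i^*$, then $p_i(x^k)\,p_i^*\le0$, while $|p_i^*|=\nu$. Hence $|p_i(x^k)-p_i^*|\ge\nu$.

Since $L$ and $E$ are disjoint, (11) with $z=x^*$ yields (8). A step counted by neither $N_L$ nor $N_E$ ends in $O$, because $x_i^{k+1}$ is zero or has the sign of $h_i(x^k)$. $\square$

## 4.2 Proof of Theorem 3.2

Since $x^1\ne x^0$, identity (4) shows that $(g(x^0),p(x^0))\ne(g^*,p^*)$. Thus (6) and (10) give $\|x^*-\hat x\|\le\|x^1-\hat x\|<\rho$, and $x^*$ is interior to $\Omega$.

Choose a subsequence along which $\|e^{k+1}\|/\|e^k\|\to q_1$ and $e^k/\|e^k\|$ tends to a unit vector $d$. For large $k$ we have $e_L^k=e_L^{k+1}=0$. As $s_\nu$ is 1-Lipschitz in each component,

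$$\|e^{k+1}\|\le\|h_E(x^k)-h_E(x^*)\|=\|(I-\tau B)e_E^k\|+o(\|e^k\|).$$

Therefore $d_L=0$ and

$$q_1\le\|(I-\tau B)d_E\|. \tag{12}$$

Call $w$ *feasible* if $x^*+tw\in O$ for all small $t>0$. This means that $w_L=0$, and that $g_i^*w_i\le0$ for each $i\in E$ with $x_i^*=0$. These conditions hold for $e^k$ when $k$ is large, so $d$ is feasible.

**Claim.** *If $w$ is feasible and $Bw_E=0$, then $\langle d,w\rangle\le0$.*

By Assumption 2 and symmetry, $H_{EE}(x)w_E=0$ for $x$ near $x^*$. Thus $w^\top H(x)w=0$, and $H(x)w=0$ because $H(x)\succeq0$. So, for a fixed small $t>0$, the point $z:=x^*+tw$ lies in $O\cap\Omega$ and has $g(z)=g^*$. By (7) it is a solution. By (10), $\|x^k-z\|$ is at least its limit, that is,

$$\|e^k-tw\|\ge\|tw\|,\qquad\text{or}\qquad 2t\langle e^k,w\rangle\le\|e^k\|^2.$$

Dividing by $\|e^k\|$ and passing to the limit along the subsequence proves the claim.

*Part i.* If $Bd_E=0$, the claim with $w=d$ gives $1\le0$. Hence $Bd_E\ne0$, and in particular $B\ne0$. The symmetric matrix $I-\tau B$ is the identity on $\ker B$, and has norm at most $\theta<1$ on the invariant subspace $(\ker B)^\perp$. The unit vector $d_E$ has a nonzero component in the latter, so (12) gives $q_1<1$.

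*Part ii.* It suffices to show that $d_E\perp\ker B$, for then (12) gives $q_1\le\theta$. This is trivial if $B$ is nonsingular. If $\operatorname{supp}(x^*)=E$, every $w$ with $w_L=0$ is feasible, and we apply the claim to $w$ and $-w$ for each $w_E\in\ker B$. The value of $\theta$ at $\tau=2/(\Lambda+\lambda)$ follows by substitution. $\square$

# 5 Conclusions

Under Assumption 1, the sum (11) gives the convergence and the iteration counts of Hale, Yin and Zhang. Under Assumption 2 as well, the monotonicity (10) forbids an approach along a null direction of the reduced Hessian, and this gives the $q$-linear rate. Nonsingularity or strict complementarity is needed only for the explicit constant (9).
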